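# Manifold Two-Sample Testing from Raw Coordinates: Marginals of Logarithmic Order Determine the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two different distributions on $\mathbb R^D$ can share all their marginals of order $D-1$. We ask how far this can happen on a $d$-dimensional manifold with reach $\tau$ whose volume is at most $v$ times that of a $d$-ball of radius $\tau$. We prove that marginals of order $\log_2 v+O(d\log^2(d+\log v))$ determine every distribution on such a manifold, whatever $D$ is. We also construct connected manifolds that require order $\log_2 v+d-\log_2 d-O(1)$. For fixed $d$, the answer is therefore $(1+o(1))\log_2 v$. The proof shows that the atlas in the two-step test of Wang, Chen, Zhao, Liao and Xie can be replaced by raw coordinates: the local event becomes a box, and the chart map becomes a choice of $d$ coordinates. It follows that $(1+o(1))\log_2 v$ nonzero weights are necessary and sufficient for a neural network IPM to separate all distributions on all such manifolds. We also obtain an atlas-free test whose threshold depends on $D$ only through $\sqrt{\log D/n}$.

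*Keywords:* Marginals, Reach, Sparse neural networks, Two-sample testing

## 1 Introduction

A two-sample test decides whether one law could have generated two data sets. Such tests are used to detect changes in data streams, to evaluate generative models, and to find the variables that distinguish two populations. Many are built on an integral probability metric (IPM), the largest difference in means that a critic from a given class can produce.

High-dimensional data often lie on a manifold of small dimension. Wang et al. (2022) study three tests that exploit a $d$-dimensional support $\mathcal U\subset\mathbb R^D$. Their two-step test takes an atlas as input. It compares the masses of local events, and then compares the conditional distributions after chart maps have sent them to $\mathbb R^d$. Their other two tests use the IPMs of a Hölder class and of a class of ReLU networks with at most $K$ nonzero weights. For the Hölder IPM and smooth densities they prove the *discriminative property*, namely that the IPM vanishes only for equal distributions. For the networks they choose a budget $K$ that contains a term $D\log D$.

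Both the charts and the networks involve all $D$ coordinates. Without geometric assumptions this is unavoidable. The uniform distributions on the even and the odd vertices of $\{0,1\}^D$ agree on any $D-1$ coordinates. A network with $K<D$ nonzero weights misses a coordinate, so it cannot tell them apart. This suggests a question:

*If two distributions on a manifold differ, how many coordinates must be examined jointly to see the difference?*

We show that the answer is bounded independently of $D$, and we find its leading term, including the constant.

### 1.1 Summary of main results

Let $\mathcal U$ have reach at least $\tau$ and volume at most $v\,\omega_d\tau^d$, where $\omega_d$ is the volume of the unit $d$-ball. Call the least $r$ such that marginals of order $r$ determine every distribution on $\mathcal U$ its *marginal order*.

| Worst-case quantity, $d$ fixed | Lower bound | Upper bound |
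|---|---|---|
| Marginal order | $\log_2 v-O(1)$ | $\log_2 v+O((\log\log v)^2)$ |
| Nonzero weights of a discriminative network class | $\log_2 v-O(1)$ | $\log_2 v+O((\log\log v)^2)$ |

*Table 1: Summary of the bounds. None depends on $D$.*

**Two-step Test with Raw Coordinates.** The upper bound keeps the structure of the two-step test.

**Theorem** (Informal version of Theorem 1). *For any distributions $p,q$ on $\mathcal U$ there are a box $\mathcal E$ that constrains about $\log_2 v$ coordinates and a set $J$ of $d$ coordinates with the following property. Restricting $p$ and $q$ to $\mathcal E$ and projecting onto $J$ retains a fraction of their total variation distance that depends only on $d$ and $v$.*

**Discriminative Networks.** Theorem 2 gives a matching lower bound. Corollary 1 shows that the marginal order equals, up to an additive $4$, the smallest weight budget with the discriminative property.

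**Box IPM Test.** Theorem 3 gives a test that needs no atlas and is consistent against every alternative on $\mathcal U$. For $\gamma$-Hölder densities it detects $L^1$ distances of order $(\log n/n)^{\gamma/(2\gamma+d)}+\sqrt{\log D/n}$.

### 1.2 Related work

The closest results concern finite supports. Frankl and Pach (1983) proved that a nonzero signed measure on $\{0,1\}^D$ with vanishing marginals of order $r$ has at least $2^{r+1}$ atoms. Quantitative versions with a quasi-polynomial loss appear in population recovery (Wigderson and Yehudayoff, 2016; Lovett and Zhang, 2015). Theorem 1 says that a manifold behaves, to first order, like a set of $v$ atoms. Applying the finite results to an $h$-net does not prove this. It costs $d\log(1/h)$ further coordinates, and no fixed $h$ resolves every difference $p-q$.

Dense random projections embed a manifold in a dimension that is independent of $D$ and logarithmic in the volume (Eftekhari and Wakin, 2015), but they read every coordinate. So does the single-neuron IPM of Park et al. (2025); see also Park and Kim (2026). That IPM is discriminative with $D+O(1)$ weights, the best earlier bound that we know. Otto and Rowley (2019) give algorithms for selecting one set of coordinates that embeds a whole manifold. Such a set may need order $v$ elements (Section 7). Similarly, Dasgupta and Freund (2008) show that axis-parallel trees can need depth of order $D$ to shrink all their cells on low-dimensional data. We need only one small cell.

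Our proof borrows several ideas. Repeated splitting along coordinates is used by Wigderson and Yehudayoff (2016) and by Mendelson and Vershynin (2003). We combine it with chaining and with the counting argument for binary search with lies (Rivest et al., 1980). The local step uses volume sampling (Deshpande et al., 2006) and a pointwise inequality of the type studied by Hajłasz (1996).

### 1.3 Roadmap and notations

Section 2 collects preliminaries and Section 3 states the results. Sections 4, 5 and 6 contain the proofs, and Section 7 concludes.

We write $\log$ for $\log_2$ and $\ln$ for the natural logarithm. The Euclidean norm is $|\cdot|$, and $B(z,h)$ is a closed Euclidean ball. An $h$-net of $X$ is a subset of $X$ that comes within distance $h$ of every point of $X$. For a signed measure $\sigma$, we write $|\sigma|$ for its variation measure, $\|\sigma\|$ for the total mass of $|\sigma|$, $\sigma|_{\mathcal E}$ for its unnormalized restriction to $\mathcal E$, and $\psi_\#\sigma$ for its pushforward. The projection onto the coordinates in $S$ is $\pi_S$.

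## 2 Preliminaries

### 2.1 Reach and tangent charts

All manifolds are compact, smooth and without boundary. The reach of $\mathcal U$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal U$ has a unique nearest point in $\mathcal U$. By Federer (1959, Theorem 4.18), the reach is at least $\tau$ if and only if
$$\operatorname{dist}(y-x,T_x\mathcal U)\le \frac{|y-x|^2}{2\tau}\qquad\text{for all }x,y\in\mathcal U.\tag{1}$$

We use the standard description of such a manifold as a local graph over its tangent space (see Niyogi et al., 2008, Sections 5 and 6).

**Lemma 1** (Tangent charts). *There are absolute constants $c_0,C_0>0$ with $c_0C_0\le1$ such that the following holds. Let $\mathcal U$ have reach at least $1$, let $z\in\mathcal U$, and let the columns of $E\in\mathbb R^{D\times d}$ be an orthonormal basis of $T_z\mathcal U$. There is a smooth map $\Phi:B(0,c_0)\subset\mathbb R^d\to\mathcal U$ whose image contains $\mathcal U\cap B(z,c_0)$ and which satisfies*
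$$\Phi(0)=z,\quad \nabla\Phi(0)=E,\quad E^{\mathrm T}(\Phi(u)-z)=u,\quad \|\nabla\Phi(u)-\nabla\Phi(u')\|_{\rm op}\le C_0|u-u'|.$$

In particular, $|u-u'|\le|\Phi(u)-\Phi(u')|\le2|u-u'|$. For $h\le c_0$, the set $\mathcal U\cap B(z,h/2)$ contains $\Phi(B(0,h/4))$, so its volume is at least $\omega_d(h/4)^d$. If $\operatorname{vol}(\mathcal U)\le v\omega_d$, a maximal separated set therefore gives
$$\text{an $h$-net of $\mathcal U$ with at most } v(4/h)^d\text{ points.}\tag{2}$$

### 2.2 Marginals and discrepancies

**Definition 1** (Marginal order). The marginal order $\operatorname{ord}(\mathcal U)$ is the least $r$ such that, for all distributions $p\ne q$ on $\mathcal U$, some $S$ with $|S|\le r$ satisfies $(\pi_S)_\#p\ne(\pi_S)_\#q$.

**Definition 2** (Cuts and boxes). A *cut* is a partition of $\mathbb R^D$ into two *sides* $\{x_j\le\theta\}$ and $\{x_j>\theta\}$. A *box on $S$* is a set $\{x:x_j\in I_j\text{ for all }j\in S\}$, where the $I_j$ are intervals. It has *order* $m$ if $|S|\le m$.

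The IPM of a class $\mathcal F$ is $d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}(\mathbb E_pf-\mathbb E_qf)$. We use two classes.

**Example 1** (NN IPM and box IPM). As in Wang et al. (2022), $\mathcal F_{\rm NN}(R,\kappa,L,t,K)$ consists of the functions
$$W_L\,\mathrm{ReLU}(\cdots\mathrm{ReLU}(W_1x+b_1)\cdots)+b_L$$
that are bounded by $R$, have hidden width at most $t$, and have at most $K$ nonzero parameters, each of magnitude at most $\kappa$.

The *box IPM* is $d_{r,M}(p,q)=\sup_A|p(A)-q(A)|$, where $A$ ranges over unions of at most $M$ boxes on a common set of at most $r$ coordinates. For $M=1$ it is the largest Kolmogorov–Smirnov distance, taken over boxes, between marginals of order $r$.

## 3 Main results

**Assumption 1.** The distributions $p$ and $q$ are supported on a $d$-dimensional manifold $\mathcal U\subset\mathbb R^D$, $d\geq1$, such that

(I) the reach of $\mathcal U$ is at least $\tau$;

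(II) $\operatorname{vol}(\mathcal U)\le v\,\omega_d\tau^d$, where $v\ge2$.

For a sufficiently large absolute constant $C$, set
$$r=\big\lceil\log v+Cd\log^2(d+\log v)\big\rceil,\qquad \vartheta=\big(v(2d)^{Cd}\big)^{-r}.\tag{3}$$

### 3.1 The two-step test with raw coordinates

**Theorem 1** (Low-order marginals determine the distribution). *Under Assumption 1, there are a box $\mathcal E$ of order $r-d$ and a set $J$ of $d$ coordinates such that*
$$\big\|(\pi_J)_\#(p|_{\mathcal E})-(\pi_J)_\#(q|_{\mathcal E})\big\|\ge\vartheta\,\|p-q\|.\tag{4}$$
*Consequently,*
$$\max_{|S|\le r}\big\|(\pi_S)_\#p-(\pi_S)_\#q\big\|\ge\vartheta\,\|p-q\|,\qquad\text{and}\qquad\operatorname{ord}(\mathcal U)\le r.$$

The proof is in Section 4. No regularity of $p$ or $q$ is needed. If $p\ne q$, then by (4) either $p(\mathcal E)\ne q(\mathcal E)$, or the conditional laws of $\pi_Jx$ given $\mathcal E$ differ. These are the two comparisons made by the two-step test. The pair $(\mathcal E,J)$ depends on $p$ and $q$, so a test has to search for it.

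### 3.2 Sharpness and the size of a discriminative network

**Theorem 2** (Lower bound). *There is an absolute constant $C'$ such that, for all $d\ge1$ and $v\ge C'd$, some connected manifold satisfying Assumption 1 has*
$$\operatorname{ord}(\mathcal U)\ge\log v+d-\log d-C'.$$
*The bound is witnessed by two distributions with smooth positive densities.*

Thus the coefficient of $\log v$ in (3) is exact, and the dependence on $d$ is optimal up to logarithmic factors.

**Corollary 1** (Discriminative property of the NN IPM). *Fix $R,\kappa>0$ and $t\ge1$.*

- *If $L=3$ and $K\ge\operatorname{ord}(\mathcal U)+4$, then $d_{\mathcal F_{\rm NN}}(p,q)>0$ for all $p\ne q$ on $\mathcal U$.*
- *If $K<\operatorname{ord}(\mathcal U)$, then some $p\ne q$ on $\mathcal U$ satisfy $d_{\mathcal F_{\rm NN}}(p,q)=0$ for every depth $L$.*

*Hence, for fixed $d$ and $v\to\infty$, the least $K$ that gives the discriminative property on every manifold satisfying Assumption 1, in every ambient dimension, is $(1+o(1))\log_2v$.*

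Both results are proved in Section 5.

### 3.3 A two-sample test that needs no atlas

Let $\hat p_n$ and $\hat q_n$ be the empirical distributions of independent i.i.d. samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$. The test $\mathcal T_{\rm Box}$ rejects $H_0:p=q$ when $d_{r,M}(\hat p_n,\hat q_n)\ge\ell_n$, with $r$ as in (3). To obtain a rate we use Hölder densities. The atlas below enters only the analysis.

**Assumption 2** (Smooth densities). There is a finite atlas $\{(U_\alpha,\phi_\alpha)\}_{\alpha\in\mathcal A}$ in which each $\phi_\alpha$ is a $\Lambda$-bi-Lipschitz map onto $(0,1)^d$, and every subset of $\mathcal U$ of diameter at most $1/\Lambda$ lies in some $U_\alpha$. The distributions $p,q$ have densities $\mathfrak h_p,\mathfrak h_q$ with respect to volume. In every chart, their derivatives up to order $s\ge1$ are bounded by $1$, and those of order $s$ are $\beta$-Hölder with constant $1$, where $\beta\in(0,1]$. We put $\gamma=s+\beta$.

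Rescaled tangent charts form such an atlas, with $\Lambda$ and $|\mathcal A|$ bounded in terms of $d,v,\tau$.

**Theorem 3** (Test properties of $\mathcal T_{\rm Box}$). *Fix $\eta\in(0,1/2)$ and an integer $M\geq1$, and set*
$$\ell_n=\sqrt{\tfrac2n\big(r\ln D+2rM\ln(2n+1)+\ln(2/\eta)\big)}.$$
*Under Assumption 1, the following hold.*

- *Risk: The type-I risk is at most $\eta$.*
- *Power: If $p\ne q$, then $d_{r,M}(p,q)>0$. If $\Delta_n:=d_{r,M}(p,q)-\ell_n>0$, the power is at least $1-e^{-n\Delta_n^2}$.*
- *Separation: If Assumption 2 also holds and $\Delta=\|p-q\|$, then*
$$d_{r,M}(p,q)\ge c\min\{\Delta,\;M\Delta^{1+d/\gamma}\},$$
*where $c>0$ depends only on $d,v,\tau,s,\beta,\Lambda,|\mathcal A|$.*

The proof is in Section 6. For fixed $\eta$ and $M=\lceil(n/\ln n)^{d/(2\gamma+d)}\rceil$, the power tends to one once $\Delta$ exceeds a constant multiple of
$$(\ln n/n)^{\gamma/(2\gamma+d)}+\sqrt{\ln D/n}.$$
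The guarantee stated by Wang et al. (2022) for their NN IPM test requires a Hölder IPM of order $\sqrt D\,n^{-\gamma/(2\gamma+d)}\log^2n$, and the Hölder IPM is at most $\Delta$. We keep their exponent of $n$, which is smaller than the minimax exponent $2\gamma/(4\gamma+d)$ (Arias-Castro et al., 2018). What Theorem 3 adds is that critics of $r$ variables suffice.

## 4 Proof of Theorem 1

We first find a box in which most of $|p-q|$ lies in one small ball. We then find $d$ coordinates that are injective on most of that mass, so that little cancellation can occur under projection.

### 4.1 Finding the event

This step uses only covering numbers.

**Proposition 1** (Localization by a box). *Let $X\subset\mathbb R^D$ be compact, and let $N\ge2$ and $\rho>0$. Suppose that for every $h\in(0,1]$, the set $X$ has an $h\rho$-net with at most $Nh^{-d}$ points. For a sufficiently large absolute constant $A$, put*
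$$m=\big\lceil\log N+Ad\log^2(d+\log N)\big\rceil,\qquad \mu=(20\cdot10^dN)^{-1}.$$
*Then for every distribution $\nu$ on $X$ there are a box $\mathcal E$ of order $m$ and a point $z\in X$ with*
$$\nu(\mathcal E)\ge\mu^m,\qquad \nu\big(B(z,\rho)\mid\mathcal E\big)\ge 9/10.$$

By scaling, take $\rho=1$ in this subsection. Call a distribution on $X$ *spread* if every ball $B(z,1)$ with $z\in X$ has mass less than $9/10$.

**Lemma 2** (A balanced random cut). *If $\nu'$ is spread, there is a random cut such that*

(a) *almost surely, each side has $\nu'$-mass at least $\mu$;*

(b) *any two fixed points $y,y'\in\mathbb R^D$ are separated with probability at most $2|y-y'|$.*

*Proof.* Fix a $1/10$-net with at most $10^dN$ points. Some net point $a$ has $\nu'(B(a,1/10))\ge2\mu$. More than $1/10$ of the mass lies outside $B(a,1)$. Hence some net point $b$ with $|a-b|\ge9/10$ also has $\nu'(B(b,1/10))\ge2\mu$.

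Choose the coordinate $j$ with probability $(a_j-b_j)^2/|a-b|^2$, and choose $\theta$ uniformly between $a_j$ and $b_j$. This cut separates $a$ from $b$ almost surely. By Cauchy–Schwarz, it separates $y$ from $y'$ with probability at most
$$\sum_{j:\,a_j\ne b_j}\frac{(a_j-b_j)^2}{|a-b|^2}\cdot\frac{|y_j-y_j'|}{|a_j-b_j|}\le\frac{|y-y'|}{|a-b|}\le\frac{10}9|y-y'|.$$

In particular, each point of $B(a,1/10)$ is separated from $a$ with probability at most $1/9$. By Markov's inequality, more than half of the mass of this ball is separated from $a$ with probability at most $2/9$. The same holds for $b$. So both sides have mass at least $\mu$ with probability at least $5/9$. Conditioning on this event gives (a) and multiplies separation probabilities by at most $9/5$, which gives (b). ∎

*Proof of Proposition 1.* Suppose that no such box exists. Starting from $\mathcal E_0=\mathbb R^D$, define random boxes $\mathcal E_1\supset\dots\supset\mathcal E_m$ as follows. At step $l$, draw a cut from Lemma 2 for $\nu(\cdot\mid\mathcal E_{l-1})$. Select one of its sides by an independent fair coin, and let $\mathcal E_l$ be the intersection of that side with $\mathcal E_{l-1}$.

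By induction, $\mathcal E_l$ has order $l$ and mass at least $\mu^l$. Our supposition then makes $\nu(\cdot\mid\mathcal E_l)$ spread, so the process is well defined. It is measurable if Lemma 2 always uses the first admissible pair $(a,b)$ in a fixed net.

Put $h_0=(2m)^{-2}$ and $h_{i+1}=h_i^2$, so that
$$2mh_i\le h_i^{1/2}\qquad\text{and}\qquad\textstyle\sum_ih_i\le1.$$
Fix $h_i$-nets $\mathcal N_i$ with $|\mathcal N_i|\le Nh_i^{-d}$. Assign to each $y\in\mathcal N_{i+1}$ a *parent* in $\mathcal N_i$ within distance $h_i$. Let $I$ be the least index with $2mh_I\le\mu^m/4$. We bound the probability that $\mathcal E_m$ meets $\mathcal N_I$ from both sides.

**Lower bound.** Assign to each $x\in X$ a nearest point of $\mathcal N_I$. By Lemma 2(b), the points that some cut separates from their assigned net point have expected $\nu$-mass at most $2mh_I\le\mu^m/4$. With probability at least $3/4$, their mass is less than $\mu^m\le\nu(\mathcal E_m)$. In that case some $x\in\mathcal E_m\cap X$ is never separated from its net point, and that net point lies in $\mathcal E_m$. Thus
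$$\Pr\{\mathcal E_m\cap\mathcal N_I\ne\emptyset\}\ge3/4.\tag{5}$$

**Upper bound.** Say that $y$ *errs* at step $l$ if it is not on the selected side. Given the past and the $l$-th cut, a fixed point errs with probability exactly $1/2$. Successive conditioning gives, for fixed points $y,y'$ and fixed sets $T,T'\subset\{1,\dots,m\}$,
$$\Pr\{y\text{ errs exactly at the steps in }T,\text{ and all cuts in }T'\text{ separate }y,y'\}\le2^{-m}(2|y-y'|)^{|T'|}.\tag{6}$$

Set $g=4d+2$ and $k=gI$. There are at most $(2m)^k$ sets $T$ with $|T|\le k$, and at most $m^g$ sets $T'$ with $|T'|=g$. Consider two events.

- $\mathcal G_1$: some $y\in\mathcal N_0$ errs at most $k$ times.
- $\mathcal G_2$: for some $i<I$, some $y\in\mathcal N_{i+1}$ errs at most $k$ times and is separated from its parent by at least $g$ cuts.

By (6) and the union bound,
$$\Pr(\mathcal G_1)\le N(2m)^{2d}(2m)^k2^{-m},$$
$$\Pr(\mathcal G_2)\le(2m)^k2^{-m}\sum_{i<I}Nh_i^{-2d}(2mh_i)^g\le N(2m)^k2^{-m}\sum_{i<I}h_i\le N(2m)^k2^{-m}.$$

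Suppose $y\in\mathcal E_m\cap\mathcal N_I$ and $\mathcal G_2$ fails. The point $y$ never errs. The error counts of a point and its parent differ by at most the number of cuts that separate them. By downward induction on $i$, the ancestor of $y$ in $\mathcal N_i$ errs at most $g(I-i)\le k$ times. So $\mathcal G_1$ holds.

Together with (5), this gives $3/4\le2N(2m)^{k+2d}2^{-m}$, and hence
$$m\le\log N+2+\big((4d+2)I+2d\big)\log(2m).\tag{7}$$

**The contradiction.** Write $Z=d+\log N\ge2$ and $\lambda=\log Z\ge1$, and let $A\ge2$. Then $m\le2AZ^3$ and $\log(1/\mu)\le9Z$. Since $2mh_i\le2^{-2^i}$, we have
$$I\le\big\lceil\log\big(m\log(1/\mu)+2\big)\big\rceil.$$
Both $I$ and $\log(2m)$ are therefore $O(\lambda\log A)$, with absolute constants. Now (7) implies $Ad\lambda^2\le O(d\lambda^2\log^2A)$, which is false for a large absolute constant $A$. ∎

### 4.2 Finding the chart map

**Proposition 2** (Coordinates on most of a small ball). *Let $\mathcal U$ have reach at least $1$, and put $\rho=c_1d^{-3}$ for a small absolute constant $c_1$. Let $z\in\mathcal U$, and let $\nu'$ be a distribution on a Borel set $Y\subset\mathcal U\cap B(z,\rho)$. There are a set $J$ of $d$ coordinates, weights $w_j>0$, and a compact set $G\subset Y$ with $\nu'(G)\ge9/10$ such that*
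$$C_d^{-1}|x-x'|\le\max_{j\in J}w_j|x_j-x'_j|\le C_d|x-x'|\qquad(x,x'\in G).\tag{8}$$
*Here $C_d$ depends only on $d$.*

*Proof.* Take $E$ and $\Phi$ from Lemma 1. Let $E_j$ be the $j$-th row of $E$, and let $E_J$ be the submatrix with rows in $J$. Draw a $d$-element set $J$ with probability $\det(E_J)^2$. These probabilities sum to one by the Cauchy–Binet formula. Put $P=E_J^{-1}\pi_J$, so that $PE$ is the identity.

For $\xi\in\mathbb R^D$, let $E^{(i)}$ be $E$ with its $i$-th column replaced by $\xi$. Cramer's rule, Cauchy–Binet and Hadamard's inequality give $\mathbb E(P\xi)_i^2\le\sum_J\det(E^{(i)}_J)^2\le|\xi|^2$. Therefore
$$\mathbb E|P\xi|^2\le d|\xi|^2.\tag{9}$$

Write $P(\Phi(u)-z)=u+e(u)$. Let $a_i=4d\rho\,2^{-i}$ for $i\ge0$, and take $c_1$ small enough that $5d\rho\le c_0$. For $|u|\le\rho$, define
$$Q(u)=\|P(\nabla\Phi(u)-E)\|_{\rm F}+\sum_{i\ge0}\frac1{a_i}\operatorname*{avg}_{y\in B(u,a_i)}\big|P\big(\Phi(y)-\Phi(u)-\nabla\Phi(u)(y-u)\big)\big|,$$
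where the averages are with respect to Lebesgue measure. By construction,
$$\operatorname*{avg}_{y\in B(u,a_i)}|e(y)-e(u)|\le a_iQ(u)\qquad\text{for every }i.\tag{10}$$
By (9) and Lemma 1,
$$\mathbb EQ(u)\le C_0d\rho+\sqrt d\sum_i C_0a_i/2\le5C_0d^{3/2}\rho.\tag{11}$$

Let $u\ne u'$ lie in $B(0,\rho)$, and choose $i$ with $a_i/(4d)<|u-u'|\le a_i/(2d)$. The ball $B(u,(1-\frac1{2d})a_i)$ lies in both $B(u,a_i)$ and $B(u',a_i)$, and it has at least half their volume. Averaging the triangle inequality over this ball and using (10), we get
$$|e(u)-e(u')|\le2a_i\big(Q(u)+Q(u')\big)\le8d\,|u-u'|\big(Q(u)+Q(u')\big).$$

Every $x\in Y$ equals $\Phi(u)$ for some $|u|\le\rho$. Call $x$ *good* if $Q(u)\le1/(32d)$. Two good points satisfy $|e(u)-e(u')|\le|u-u'|/2$, and so
$$\tfrac14|x-x'|\le|P(x-x')|\le\tfrac32|x-x'|.\tag{12}$$
By (11), each point fails to be good with probability at most $160C_0d^{5/2}\rho$, which is at most $1/40$ for small $c_1$. By Fubini's theorem and Markov's inequality, the good points have $\nu'$-mass at least $19/20$ with probability at least $1/2$.

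Finally, $\sum_j|E_j|^2=d$ gives $\sum_J\prod_{j\in J}|E_j|^2\le d^d/d!\le e^d$. Hence
$$\det(E_J)^2\ge\tfrac14e^{-d}\prod_{j\in J}|E_j|^2\tag{13}$$
with probability at least $3/4$.

Fix a set $J$ with both properties. By inner regularity, choose a compact set $G\subset Y$ of good points with $\nu'(G)\ge9/10$. Put $w_j=1/|E_j|$ and $W=\operatorname{diag}(w_j)_{j\in J}$. The matrix $WE_J$ has unit rows, and by (13) its determinant has magnitude at least $e^{-d/2}/2$. Its singular values are thus bounded above and below in terms of $d$. Since $W\pi_J=(WE_J)P$, inequality (12) gives (8). ∎

### 4.3 Proof of Theorem 1

We record the combination of the two steps, which is used again in Section 6.

**Proposition 3.** *Under Assumption 1, for every distribution $\nu$ on $\mathcal U$ there are a box $\mathcal E$ of order $r-d$, a set $J$ of $d$ coordinates with weights $w_j>0$, and a compact set $G\subset\mathcal E\cap\mathcal U$ of diameter at most $\tau$ such that (8) holds and*
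$$\nu(\mathcal E)\ge2\vartheta,\qquad\nu(G)\ge\tfrac45\nu(\mathcal E).$$

*Proof.* Scale so that $\tau=1$, and take $\rho=c_1d^{-3}\le1/2$. By (2), Proposition 1 applies with $N=v(4/\rho)^d$, for which $\log N=\log v+O(d\log 2d)$. If $C$ in (3) is large, then $m+d\le r$ and $1/\mu\le v(2d)^{Cd}$, so $\mu^m\ge2\vartheta$. Apply Proposition 2 to $\nu$ conditioned on $Y=\mathcal U\cap\mathcal E\cap B(z,\rho)$. The resulting set has $\nu(G)\ge(9/10)^2\nu(\mathcal E)$. ∎

*Proof of Theorem 1.* We may assume $\sigma=p-q\ne0$. Apply Proposition 3 to $\nu=|\sigma|/\|\sigma\|$. By (8), $\pi_J$ is a homeomorphism from $G$ onto its image, so it preserves the norm of $\sigma|_G$. Thus
$$\|(\pi_J)_\#(\sigma|_{\mathcal E})\|\ge|\sigma|(G)-|\sigma|(\mathcal E\setminus G)\ge\tfrac35\nu(\mathcal E)\|\sigma\|\ge\vartheta\|\sigma\|,$$
which is (4).

Let $S$ consist of $J$ and the coordinates that define $\mathcal E$, so that $|S|\le r$. The measure $(\pi_J)_\#(\sigma|_{\mathcal E})$ is obtained from $(\pi_S)_\#\sigma$ by a restriction and a projection. Neither operation increases the norm, and the remaining claims follow. ∎

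## 5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We thread a curve through the parity example. Let $k\ge2$. The reflected Gray code is a Hamiltonian cycle of $\{0,1\}^k$ that changes the first coordinate at every other step. It therefore contains all $2^{k-1}$ edges parallel to the first axis.

Consecutive edges of the cycle are perpendicular. Round every corner by a copy of one fixed symmetric planar arc within distance $1/10$ of the vertex, so as to obtain a smooth embedded closed curve $\Gamma$ of length $O(2^k)$.

**Reach.** Cut $\Gamma$ at the midpoints of the edges into one piece per vertex. Half-edges of the cube at different vertices are at distance at least $1/2$, unless they are halves of the same edge. Hence non-consecutive pieces are at distance at least $3/10$. The union of two consecutive pieces is a smooth compact embedded arc, and it has only two possible shapes up to isometry. So (1) holds for all pairs of points of $\Gamma$ with an absolute constant $\tau\in(0,1]$.

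**The distributions.** Take a smooth function $\psi\ne0$ supported in $(1/3,2/3)$ with $\int\psi=0$. The signed measure
$$\sigma_\Gamma=\psi(x_1)\,dx_1\otimes(\delta_0-\delta_1)^{\otimes(k-1)}$$
is supported on straight parts of $\Gamma$ and has a smooth density on $\Gamma$. Each factor has total mass zero, so every marginal that omits a coordinate vanishes.

For $d=1$, put $\mathcal U=\Gamma$ and $\sigma=\sigma_\Gamma$. For $d\ge2$, let $\Sigma\subset\mathbb R^d$ be the sphere of radius $\tau$ centered at the origin, and put
$$\mathcal U=\Gamma\times\Sigma,\qquad\sigma=\sigma_\Gamma\otimes\big(y_1\cdots y_d\,d\mathrm{vol}_\Sigma(y)\big).$$
The second factor changes sign under each coordinate reflection. So again every marginal that omits a coordinate vanishes. By (1), the product has reach at least $\tau$. In both cases the volume is at most $C_2d\,2^k\omega_d\tau^d$ for an absolute constant $C_2$.

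Let $p_0$ be the uniform distribution on $\mathcal U$. For small $\epsilon>0$, the distributions $p_0\pm\epsilon\sigma$ have smooth positive densities and agree on every proper subset of the coordinates. Hence $\operatorname{ord}(\mathcal U)\ge k+d-1$. Taking $k=\lfloor\log(v/(C_2d))\rfloor$ completes the proof. ∎

*Proof of Corollary 1.* A network with at most $K$ nonzero parameters is a function of at most $K$ coordinates. This proves the second claim.

For the first, let $p\ne q$, and choose $S$ with $|S|\le\operatorname{ord}(\mathcal U)$ on which the marginals differ. By the Cramér–Wold theorem, some $w$ supported on $S$ gives $w^{\mathrm T}x$ different laws under $p$ and $q$. The function $b\mapsto\mathbb E\,\mathrm{ReLU}(w^{\mathrm T}x+b)$ determines this law, so the two expectations differ for some $b$.

Scale $(w,b)$ so that its entries have magnitude at most $\kappa$ and $|w^{\mathrm T}x+b|\le1$ on $\mathcal U$. With $a=\min\{1,\kappa,R\}$, both functions
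$$\pm a\,\mathrm{ReLU}\big(a-a\,\mathrm{ReLU}(w^{\mathrm T}x+b)\big)$$
belong to $\mathcal F_{\rm NN}(R,\kappa,3,1,|S|+4)$. On $\mathcal U$ they equal $\pm a^2(1-\mathrm{ReLU}(w^{\mathrm T}x+b))$, so one of them has a larger mean under $p$ than under $q$. The asymptotic statement follows from Theorems 1 and 2. ∎

## 6 Proof of Theorem 3

### 6.1 Risk and power

**Type-I risk.** Intervals pick out at most $(2n+1)^2$ subsets of $2n$ real numbers. So the sets $A$ in the definition of $d_{r,M}$ pick out at most $D^r(2n+1)^{2rM}$ subsets of the pooled sample.

Under $H_0$, swapping $x_i$ with $y_i$ preserves the joint law. The statistic therefore has the law of
$$\sup_A\Big|\frac1n\sum_{i=1}^n\varepsilon_i\big(1_A(x_i)-1_A(y_i)\big)\Big|,$$
with independent uniform signs $\varepsilon_i$. Given the data, Hoeffding's inequality and the union bound show that this is at least $\ell_n$ with probability at most $2D^r(2n+1)^{2rM}e^{-n\ell_n^2/2}=\eta$.

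**Type-II risk.** Boxes determine distributions on $\mathbb R^S$, so Theorem 1 gives $d_{r,M}(p,q)>0$ whenever $p\ne q$. For $0<\epsilon<\Delta_n$, fix $A$ with $|p(A)-q(A)|\ge d_{r,M}(p,q)-\epsilon$. The variable $\hat p_n(A)-\hat q_n(A)$ is a sum of $2n$ independent terms, each with range $1/n$. Hoeffding's inequality bounds the type-II risk by $e^{-n(\Delta_n-\epsilon)^2}$. Let $\epsilon\to0$.

### 6.2 Separation for smooth densities

In this subsection, $\lesssim$ hides constants with the dependence stated in Theorem 3. Put $f=\mathfrak h_p-\mathfrak h_q$, and assume that $\Delta=\int|f|\in(0,2]$. Let $H=1/\lceil\Delta^{-1/\gamma}\rceil$, which lies between $\Delta^{1/\gamma}/2$ and $\min\{1,\Delta^{1/\gamma}\}$. Define the compact set
$$Z_h=\{x\in\mathcal U: f(x)f(x')\le0\text{ for some }x'\in\mathcal U\text{ with }|x-x'|\le h\}.$$

**Lemma 3** (Little mass lies near a sign change). *If $h\le H/\Lambda$, then $\int_{Z_h}|f|\lesssim(h/H)\Delta$.*

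*Proof.* Fix a chart and put $F=f\circ\phi_\alpha^{-1}$. Divide $(0,1)^d$ into cubes $V$ of side $H$. Let $V^*$ be the intersection of $(0,1)^d$ with the concentric closed cube of side $3H$.

On $V^*$, the Taylor polynomial of degree $s$ approximates $F$ to order $H^\gamma$, and its gradient approximates $\nabla F$ to order $H^{\gamma-1}$. Equivalence of norms on polynomials of degree $s$ then gives
$$\sup_{V^*}|\nabla F|\lesssim H^{-d-1}\int_{V^*}|F|+H^{\gamma-1}.$$

Let $x\in Z_h$, with $x'$ as in the definition. Since $h\le1/\Lambda$, both points lie in some chart $U_\alpha$. If $\phi_\alpha(x)\in V$, then $\phi_\alpha(x')\in V^*$, and
$$|f(x)|\le|f(x)-f(x')|\le\Lambda h\sup_{V^*}|\nabla F|.$$
Integrate, and sum over cubes and charts. The sets $V^*$ have bounded overlap, so
$$\int_{Z_h}|f|\lesssim h\big(\Delta/H+H^{\gamma-1}\big)\lesssim(h/H)\Delta.\qquad∎$$

*Proof of the separation bound.* Let $\sigma=p-q$, and apply Proposition 3 to $\nu=|\sigma|/\Delta$. By Lemma 3, we can take $h$ to be a small constant multiple of $H$ with $\nu(Z_h)\le\vartheta/5\le\nu(\mathcal E)/10$. Then $G'=G\setminus Z_h$ satisfies $\nu(G')\ge\frac7{10}\nu(\mathcal E)$.

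Partition $\mathcal E$ by a grid in the coordinates $J$, with side $h/(C_dw_j)$ in direction $j$. The cells are boxes on a common set of at most $r$ coordinates. By (8), the number of cells that meet $G$ is at most
$$M_0=(C_d^2\tau/h+2)^d\lesssim\Delta^{-d/\gamma}.$$
Also by (8), two points of $G'$ in one cell are within distance $h$. Hence $f$ has the same strict sign at both.

Let $A_\pm$ be the union of the cells that contain a point of $G'$ where $\pm f>0$. The function $1_{A_+}-1_{A_-}$ equals the sign of $f$ on $G'$, is bounded by one, and vanishes outside $\mathcal E$. Therefore
$$\sigma(A_+)-\sigma(A_-)\ge\Delta\big(\nu(G')-\nu(\mathcal E\setminus G')\big)\ge\tfrac25\nu(\mathcal E)\Delta\ge\tfrac45\vartheta\Delta.$$
So one of $\sigma(A_+)$ and $-\sigma(A_-)$ is at least $\frac25\vartheta\Delta$. Keeping the $M$ cells of that set with the largest contributions, or all of them if there are fewer, gives
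$$d_{r,M}(p,q)\ge\tfrac25\vartheta\Delta\min\{1,M/M_0\}.$$
This completes the proof of Theorem 3. ∎

## 7 Conclusion and Additional Discussions

On a manifold of fixed dimension, any difference between two distributions appears in a marginal of order $(1+o(1))\log_2v$, and this order cannot be reduced. Raw coordinates can therefore replace the atlas in the two-step test, and a discriminative network class needs only that many nonzero weights, regardless of the ambient dimension. We do not know whether the term $(\log\log v)^2$ in the upper bound is necessary. We also make no computational claim, since direct evaluation of the box IPM searches over $\binom Dr$ sets of coordinates.

**Strength of the Marginal Signal.** For fixed $d$, the factor $\vartheta$ is $v^{-O(\log v)}$. Some loss is unavoidable. Let $\mathcal U$ be the union of the $2k$ unit spheres $\{c\}\times\mathbb S^d$ with $c=(4i,0)$ or $c=(4i,2e_i)$ in $\mathbb R\times\mathbb R^k$, for $1\le i\le k$. Its reach is $1$, and $v$ is proportional to $k$. Let $p$ and $q$ be uniform on the two families of spheres. Then
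$$\|(\pi_S)_\#(p-q)\|\le\frac{|S|}{k}\,\|p-q\|\qquad\text{for every }S.$$
This example also shows that a single set of coordinates serving all pairs $p,q$ needs at least $k$ elements. Whether marginals of order $O(\log v)$ always retain a fraction $v^{-O(1)}$ of the total variation is left open.
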